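# When Does Hidden Persistence Identify an Overcomplete Topic Model? Unknown Segmentations and Polynomial-Time Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A topic model with more topics than words can be identifiable when each topic persists over a block of consecutive words. Existing guarantees for this model assume that the blocks are known. We remove that assumption. The boundaries between topics are hidden and follow an arbitrary unknown distribution, and the topics may be arbitrarily correlated. Provided that documents sometimes mix three non-collinear topics, we determine exactly which models generate the same data: hiding the segmentation and its law loses one real parameter and nothing else. For priors with full-dimensional support, the known identifiability conditions therefore survive. In running text with unbounded segment lengths, topics are identifiable with no sparsity, genericity or size condition. We also show that, under quantitative forms of our conditions, arbitrarily weak persistence allows worst-case topics to be learned to any fixed accuracy in polynomial time from documents of polylogarithmic length. The main tool is an antisymmetric moment that detects hidden boundaries without any knowledge of the topics.

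## 1 Introduction

Latent variable models often need more hidden features than there are observed dimensions. Such models are called *overcomplete*, and the first question about them is whether the data determine the features at all. For topic models, the answer depends on word order. If documents are bags of words and the prior on topic proportions is unrestricted, then $p$ trivial topics, one for each vocabulary word, explain any corpus.

Anandkumar, Hsu, Janzamin and Kakade [1] proposed *topic persistence* as the remedy. In their model, a document is divided into blocks of exactly $n$ words, and each block has one topic. They proved that order $p^n$ sparse, generic topics can then be identified. Their motivation was that neighboring observations in text, speech and images tend to share a cause.

Their theorem, however, tells the learner which words share a topic. Real data do not come with this information. Topics last for varying times, the changes are unmarked, and the mechanism producing them is unknown. A window of $n$ words has $2^{n-1}$ possible segmentations, and its distribution mixes all of them with unknown weights. It is thus unclear whether identifiability comes from locality itself or from the known blocks.

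In this paper, we show that locality itself is enough.

### 1.1 Summary of results

**Model with hidden persistence:** A document consists of passages. Each passage is cut into hidden segments according to an unknown law, and each segment draws a topic from the document's topic proportions. The persistence level $n$ is the largest segment length that occurs with positive probability, however small. We also treat running text, which has no visible divisions at all.

**Exact characterization:** Theorem 1 gives a necessary and sufficient condition for two models to generate the same documents. The hidden-boundary model reveals what the $n$-persistent model of [1] reveals, up to a single scalar. The only assumption, besides $n\ge2$, is that documents sometimes mix three non-collinear topics. Examples show that neither the scalar nor this assumption can be removed.

**Identifiability of topics:** If the prior has full-dimensional support, the scalar does no harm (Theorem 2). The sparse models of [1] remain identifiable, and so do generic dense models with up to $\binom{p+n-1}{n}-p$ topics. For stationary running text with unbounded segment lengths, there is no limit on the number of topics, even over three words (Theorem 3).

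**Polynomial-time learning:** Suppose that a topic continues to the next word with probability at least $\rho>0$, whatever the other boundaries are. Theorem 4 then learns $q$ worst-case topics to any fixed accuracy in polynomial time, up to the same scalar, reading $O(\log^2q)$ words per document. The segmentation law is otherwise arbitrary. For Markov persistence, Theorem 5 needs only $O(\log pq)$ words of running text, leaves no scalar undetermined, and assumes nothing about the topics.

### 1.2 Overview of techniques

**Detecting a boundary:** Two words from the same segment are exchangeable. An antisymmetric function of them therefore has mean zero unless a boundary separates them.

**Detecting the absence of a boundary:** Subtract the document's mean from each word. A product of centered words has mean zero if any of them is alone in its segment.

**Combining the two tests:** Take $2k$ centered words, and antisymmetrize the second with the third, the fourth with the fifth, and so on. Exactly one arrangement of segments survives. Its probability is multiplied by an unknown factor, which is positive when the topics are not collinear. The same factor can be measured on words from different passages, and so it cancels. Once these probabilities are known, a triangular inversion gives the single-topic moments.

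### 1.3 Related works

**Identifiability of topic models:** Guarantees based on anchor words [2] or sufficient scattering [3] concern undercomplete models. In the overcomplete case, [1] reduces identifiability to finding rank-one tensors in a subspace. That problem has since been studied for generic dense factors [4, 5]. These results start from moments of words known to share a topic. We show how to obtain such moments when no such words are known.

**Hidden segmentations:** Hidden topic Markov models [6] use independent cuts, and product partition models [7] are a classical framework for change points. Identifiability theorems for hidden Markov models [8, 9] assume one finite-state chain. The polynomial-time result of Sharan et al. [10] for overcomplete hidden Markov models assumes random emissions and sparse transitions with little mass on short cycles. Our segmentations need not be Markov, and every document has its own topic proportions. Steif and Tykesson [11] ask when a random partition is determined by an independent two-coloring of its classes. Here the colors are unknown distributions and are seen only through samples. Our inversion over interval partitions resembles the one defining Boolean cumulants [12].

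**Learning mixtures:** For arbitrary single-topic mixtures, Fan and Li [14], improving on [13], use $(q/\epsilon)^{O(q)}$ documents of $2q-1$ words. Our algorithms need a polynomial-time routine at logarithmic length, which we prove as an auxiliary result. It uses the iterated projections of Liu and Li [15] and Diakonikolas and Kane [16]. It also refines a list of rough estimates across scales, as Gatmiry, Kelner and Lee [17] do. See [18, 19] for recent polynomial-time results on Gaussian mixtures and mixtures of regressions.

## 2 Model

**Notation:** Let $[n]=\{1,\dots,n\}$, and let $\Delta^{p-1}$ be the probability simplex in $\mathbb R^p$, with $p\ge2$. Words are encoded as basis vectors. A tensor in $(\mathbb R^p)^{\otimes l}$ is also viewed as a function or a signed measure on $[p]^l$. For $A=[a_1|\cdots|a_q]$, the Khatri–Rao power $A^{\odot n}$ has columns $a_j^{\otimes n}$. We write $\mathrm{TV}$ for total variation distance, and $d_W$ for transportation distance between measures on $\Delta^{p-1}$ with cost $\mathrm{TV}$.

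### 2.1 Topic model with hidden persistence

A model consists of topics $a_1,\dots,a_q\in\Delta^{p-1}$, a prior on $h\in\Delta^{q-1}$, and a *segmentation law*. The latter is any distribution on partitions of $L$ consecutive positions into intervals, called *segments*. The gap between two adjacent positions is *cut* if they lie in different segments.

A document first draws $h$. Given $h$, it generates independent passages of $L$ words as follows.

1. Draw a partition from the segmentation law.
2. For each segment, independently draw a topic from $h$.
3. Draw the words independently from the topics of their segments.

Only the words are observed. If no gap is ever cut, this is the $L$-persistent model of [1]. If every gap is cut, it is the bag-of-words model.

**Definition 1 (Patterns and persistence level).** A *pattern* $I$ of size $|I|=k$ is a sequence of $k$ disjoint intervals, listed from left to right, each containing at least two positions. Let $P(I)$ be the probability that these intervals lie in $k$ different segments. The *persistence level* $n$ is the largest segment length of positive probability. When $n\ge2$, we number the positions by consecutive integers so that $P([n])>0$, and we set
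$$\theta=P([2]),\qquad \widetilde P(I)=P(I)/\theta^{|I|}.$$

We use the following functions of $h$:
$$\bar a=Ah,\qquad \mu_l=\sum_jh_ja_j^{\otimes l}=A^{\odot l}h,\qquad m_l=\sum_jh_j(a_j-\bar a)^{\otimes l}.$$
In the $n$-persistent model, $r$ blocks have law $\mathbb E[\mu_n^{\otimes r}]$. That model therefore reveals exactly the distribution of $\mu_n$.

## 3 Conditions for Identifiability and Learning

### 3.1 Identifiability under an unknown segmentation law

**Condition 1 (Persistence).** The persistence level satisfies $n\ge2$.

**Condition 2 (Non-collinearity).** With positive probability, the topics $\{a_j:h_j>0\}$ do not lie on a line.

**Theorem 1 (Characterization of equivalent models).** *Let a model satisfy Conditions 1 and 2. Consider any second model with the same $p$ and $L$ and any number of topics, and mark its quantities with primes. The two models give the same law to documents of every length if and only if, for some $\lambda>0$,*

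*(a) $P'(I)=\lambda^{-|I|}P(I)$ for every pattern $I$, and*

*(b) $\mu_n'$ has the same distribution as $\lambda\mu_n+(1-\lambda)\bar a^{\otimes n}$.*

*If they agree only on documents of $rn$ passages, for an integer $r\ge1$, then for some $\lambda>0$ the two sides of (b) have the same moments up to order $r$.*

Theorems 1–3 are proved in Appendix A.

**Remark 1 (The scalar cannot be removed).** Let $h$ be constant and let $0<\lambda<1$. Add the topic $\bar a$ with proportion $1-\lambda$, and scale the other proportions by $\lambda$. A segment with the new topic produces independent words of law $\bar a$, as a run of one-word segments does. The original topics therefore generate the same documents if each segment is independently broken into single words with probability $1-\lambda$.

We next turn to the topics themselves.

**Definition 2 (Rigidity).** The matrix $A$ is *$n$-rigid* if $A^{\odot n}$ has full column rank, and the only $b\in\Delta^{p-1}$ with $b^{\otimes n}\in\operatorname{Col}(A^{\odot n})$ are the columns of $A$.

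**Theorem 2 (Identifiability of topics).** *Assume Conditions 1 and 2, and suppose that the support of the prior has nonempty interior in $\Delta^{q-1}$. Let a second model with at most $q$ topics agree with the first on documents of $2n$ passages.*

1. *If $A^{\odot n}$ has full column rank, then $\operatorname{Col}(A'^{\odot n})=\operatorname{Col}(A^{\odot n})$.*
2. *If $A$ is $n$-rigid, then $A'=A$ up to a permutation of columns. If the models agree on documents of every length, their priors and segmentation laws also coincide.*

*A matrix with distinct columns is $n$-rigid in each of these cases:*

- *(i) $n\ge q$;*
- *(ii) the columns are $\delta$-separated in $\mathrm{TV}$ and $\lfloor n/2\rfloor\ge2\delta^{-2}\log(4q)$;*
- *(iii) the columns are generic and $q\le\binom{p+n-1}{n}-p$.*

**Remark 2 (Sparse topics).** Under the matching and Kruskal rank conditions of [1], the matrix $A^{\odot n}$ generically has full column rank, and its columns are recovered as the sparsest rank-one basis of its column space. By part 1, this remains possible with hidden boundaries. The price is a stronger assumption on the prior than that of [1], and $2n$ passages in place of two blocks.

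### 3.2 Identifiability from running text

We now remove the passages. A *running-text model* consists of a random probability measure $G$ on $\Delta^{p-1}$ and a random partition of $\mathbb Z$ into finite intervals. Their joint law is invariant under shifts of the partition and is otherwise arbitrary. In particular, the segmentation may depend on $G$. Given both, each segment draws an independent topic from $G$, and words are drawn as before. A topic model is the case $G=\sum_jh_j\delta_{a_j}$.

**Theorem 3 (Identifiability without visible boundaries).** *Consider running-text models in which $G$ almost surely has no atom at its own mean. Suppose that in one such model, almost surely, the segment lengths are unbounded and $G$ is not supported on a line. Then every model in this class with the same law of words has the same joint law of $G$ and the partition.*

If $h$ has a density, both requirements on $G$ hold for every $A$ whose columns are not collinear. There is no restriction on $q$.

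**Remark 3 (Non-collinearity cannot be removed).** Take the words $\pm1$ and two equally likely topics with means $\pm\sigma$. Fix $0<\rho\le\gamma\le1$ with $\rho<1$. Independently mark each position with probability $\gamma$ and each gap with probability $\rho/\gamma$. Leave a gap uncut exactly when it and both its endpoints are marked.

Odd moments of the words vanish. For $t_1<\dots<t_{2k}$, the moment is $\sigma^{2k}$ times the probability that each pair $t_{2i-1},t_{2i}$ shares a segment. With $g=\sum_i(t_{2i}-t_{2i-1})$, this is
$$\sigma^{2k}(\rho/\gamma)^g\gamma^{g+k}=(\sigma^2\gamma)^k\rho^g.$$
The law of the words depends only on $\sigma^2\gamma$ and $\rho$. The topics are not identifiable, although every other hypothesis of Theorem 3 holds.

### 3.3 Learning in polynomial time

The target is the topic distribution of the corpus,
$$\bar G=\sum_jw_j\delta_{a_j},\qquad w_j=\mathbb Eh_j.$$
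Measuring error by $d_W$ avoids any assumption on separation or minimum weight. For $0<\epsilon\le1/2$, let
$$K=\lceil C\epsilon^{-2}\log(q/\epsilon)\rceil,$$
where $C$ is a sufficiently large absolute constant. We count arithmetic operations on real numbers, and treat symmetric eigendecomposition and linear programming as polynomial-time primitives.

The next conditions are quantitative forms of Conditions 1 and 2.

**Condition 3 (Weak persistence).** Given the states of all other gaps, each gap is uncut with probability at least $\rho>0$.

**Condition 4 (Two varying word statistics).** A matrix $U\in[0,1]^{p\times2}$ is given with $\mathbb E\det(U^\top m_2U)\ge\nu>0$.

For example, the columns of $U$ may indicate two sets of words. The condition asks that the frequencies of these sets not be affinely related across a document's topics.

**Theorem 4 (Learning under an unknown segmentation law).** *Assume Conditions 3 and 4, and let $L\ge K$. There is an algorithm that, given $q,\epsilon,\rho,\nu,U,\theta$ and independent documents of $K$ passages, outputs a finitely supported $\widehat G$ with $d_W(\widehat G,\bar G)\le\epsilon$ with probability at least $0.9$. It reads $K$ words of each passage. The number of documents and the running time are*
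$$\operatorname{poly}(p,q,1/\epsilon)\cdot\bigl(2/(\rho\nu)\bigr)^{O(K)}.$$
*If $\theta$ is not given, then within the same bounds it outputs one estimate for each value on a grid, and at least one has this guarantee.*

The bound is polynomial in $p$ and $q$ for fixed $\rho,\nu,\epsilon$. Its exponent depends on these three parameters. By Remark 1, the data do not determine $\theta$ in general.

For Markov persistence, we need neither passages nor $U$ nor $\theta$. Let each document draw $h$ and $\rho_1,\dots,\rho_q\in[\rho,1]$ from an arbitrary joint law. The first topic is drawn from $h$. After each word, the current topic $j$ is kept with probability $\rho_j$ and is otherwise redrawn from $h$.

**Theorem 5 (Learning under Markov persistence).** *Fix $\rho,\epsilon>0$. For every $A$ and every joint law as above, one can compute $\widehat G$ with $d_W(\widehat G,\bar G)\le\epsilon$, with probability at least $0.9$. The algorithm is given $q$, uses $\operatorname{poly}(p,q)$ documents of $O(\log pq)$ words, and runs in $\operatorname{poly}(p,q)$ time.*

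At $\rho=0$, this class contains the unidentifiable bag-of-words models. Every fixed positive $\rho$ makes it learnable in polynomial time.

## 4 Identifiability via Antisymmetric Moments

### 4.1 Moment characterization

Let $T=T(h)$ be the law of one passage given $h$, and let $T_S$ be its marginal on the positions $S$. A document of $N$ passages has law $\mathbb E[T^{\otimes N}]$. It therefore determines the expectation of every polynomial of degree at most $N$ in $T$.

Each one-position marginal of $T$ equals $\bar a$. Define
$$C_S=\mathbb E\Bigl[\bigotimes_{t\in S}(x_t-\bar a)\Bigm|h\Bigr]=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,T_{S'}\otimes\bar a^{\otimes(S\setminus S')},\tag{1}$$
where each factor occupies the indicated slots. This is a polynomial of degree at most $|S|$ in $T$, and the polynomial is the same for all models.

**Lemma 1 (Centered moments).** *For nonempty $S$,*
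$$C_S=\sum_\pi P(\pi)\,m_{|V_1|}\otimes\cdots\otimes m_{|V_k|}.\tag{2}$$
*The sum is over partitions $\pi=(V_1,\dots,V_k)$ of the ordered set $S$ into consecutive groups of size at least two. Here $P(\pi)$ refers to the pattern with intervals $[\min V_i,\max V_i]$.*

### 4.2 Recovering the pattern probabilities

Fix $U\in[0,1]^{p\times2}$, and put
$$\Sigma=U^\top m_2U,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Let $J_k=J$ for even $k$, and let $J_k$ be the identity for odd $k$. Writing $v_i=U^\top z_i$, define a linear functional on tensors of order $2k$ by
$$\Lambda_k(z_1\otimes\cdots\otimes z_{2k})=(-1)^{\lfloor k/2\rfloor}\,(v_{2k}^\top J_kv_1)\prod_{i=1}^{k-1}v_{2i}^\top Jv_{2i+1}.$$

**Lemma 2 (Boundary detector).** *Let $I$ be a pattern of size $k$, and let $\partial I$ be its set of $2k$ endpoints. Then*
$$\Lambda_k(C_{\partial I})=P(I)\,g_k,\qquad \Lambda_k\bigl(C_{[2]}^{\otimes k}\bigr)=\theta^kg_k,$$
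*where $g_k=\Lambda_k(m_2^{\otimes k})\ge2(\det\Sigma)^{k/2}$. Hence, whenever the denominator is positive,*
$$\widetilde P(I)=\frac{\mathbb E\,\Lambda_k(C_{\partial I})}{\mathbb E\,\Lambda_k\bigl(C_{[2]}^{\otimes k}\bigr)}.\tag{3}$$

The right side of (3) is determined by documents of $2k$ passages.

### 4.3 Recovering the single-topic moments

**Lemma 3 (Inversion).** *Suppose that $l\ge2$ and $P([l])>0$. Then*
$$\theta\,(\mu_l-\bar a^{\otimes l})=D_l(T),$$
*where $D_l$ is a polynomial of degree at most $l$ that depends only on the numbers $\widetilde P(I)$ for patterns inside $[l]$.*

The three lemmas are proved in Appendix A.1.

## 5 Proof Techniques and Auxiliary Results

### 5.1 Proof sketch

By Lemma 2, two models with the same documents have the same $\widetilde P$. By Lemma 3, they then have the same $D_n$. The only remaining unknown is $\theta$, which gives Theorem 1 with $\lambda=\theta/\theta'$.

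For Theorem 2, we extend the expression in (b) polynomially to the vertices of the simplex. There it equals $a_j^{\otimes n}$ for every $\lambda$. For Theorem 3, the windows of one infinite document play the role of passages.

### 5.2 Reduction to single-topic queries

A *query of order $l$ and tolerance $\tau$* specifies an efficiently computable $f:[p]^l\to[-1,1]$. It asks for
$$\langle f,\mathbb E\mu_l\rangle=\sum_jw_j\langle f,a_j^{\otimes l}\rangle$$
up to additive error $\tau$.

**Lemma 4 (Queries under an unknown segmentation law).** *In the setting of Theorem 4, a query of order at most $K$ can be answered with failure probability $\beta$, using $(2/(\rho\nu))^{O(K)}\tau^{-2}\log(2/\beta)$ documents, operations and evaluations of $f$. It suffices to know $\theta$ to relative error $\tau/16$.*

**Lemma 5 (Queries under Markov persistence).** *In the setting of Theorem 5, let*
$$D=\bigl\lceil(2/\rho)\bigl(K\log(4/\rho)+\log(2/\tau)\bigr)\bigr\rceil.$$
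*A query of order at most $K$ can be answered with failure probability $\beta$ from documents of $K+D$ words, at cost $2^{O(K+D)}\tau^{-2}\log(2/\beta)$.*

**Theorem 6 (Learning from queries).** *Using queries of order at most $K$ and tolerance $1/\operatorname{poly}(p,q,1/\epsilon)$, one can compute $\widehat G$ with $d_W(\widehat G,\bar G)\le\epsilon$ in time $\operatorname{poly}(p,q,1/\epsilon)$, with probability at least $0.95$.*

The lemmas are proved in Appendix B, and the theorem in Appendix C. Theorems 4 and 5 follow by answering each query from fresh documents and taking a union bound. If $\theta$ is unknown, we run the algorithm, with its time bound enforced, at each point of a grid of spacing $\rho\tau/16$ in $[\rho,1]$.

# Appendix

## A Proofs of the Identifiability Results

### A.1 Proofs of the moment lemmata

*Proof of Lemma 1.* Condition on $h$ and the segmentation. The segments split $S$ into consecutive groups, and different groups are independent. A group $V$ contributes $m_{|V|}$. Since $m_1=0$, partitions with a singleton contribute nothing. Any other partition $\pi$ occurs with probability $P(\pi)$. ∎

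*Proof of Lemma 2.* For $1\le i<k$, the functional $\Lambda_k$ is antisymmetric in slots $2i$ and $2i+1$. Each $m_l$ is symmetric. So $\Lambda_k$ annihilates every term of (2) in which these two slots belong to one group. The only remaining partition without singletons is $\{1,2\},\{3,4\},\dots$. This gives the first identity. The second follows from $C_{[2]}=\theta m_2$.

By definition,
$$g_k=(-1)^{\lfloor k/2\rfloor}\operatorname{tr}\bigl((\Sigma J)^{k-1}\Sigma J_k\bigr).$$
Since $\Sigma J\Sigma=(\det\Sigma)J$, the matrix $(\Sigma J)^2$ is $-\det\Sigma$ times the identity. Therefore
$$g_k=\begin{cases}2(\det\Sigma)^{k/2},&k\text{ even},\\ (\det\Sigma)^{(k-1)/2}\operatorname{tr}\Sigma,&k\text{ odd}.\end{cases}$$
Finally, $\Sigma$ is positive semidefinite, so $\operatorname{tr}\Sigma\ge2\sqrt{\det\Sigma}$. ∎

*Proof of Lemma 3.* Put $\widetilde m_i=\theta m_i$. For $2\le i\le l$ we have $\widetilde P([i])>0$, and (2) gives
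$$\widetilde m_i=\frac{C_{[i]}}{\widetilde P([i])}-\sum_{|\pi|\ge2}\frac{\widetilde P(\pi)}{\widetilde P([i])}\bigotimes_{V\in\pi}\widetilde m_{|V|}.\tag{4}$$
By induction, $\widetilde m_i$ is a polynomial of degree at most $i$ in $T$, with coefficients depending only on $\widetilde P$. Expanding $a_j=\bar a+(a_j-\bar a)$ gives
$$\theta(\mu_l-\bar a^{\otimes l})=\sum_{S\subseteq[l],\ |S|\ge2}\widetilde m_{|S|}\otimes\bar a^{\otimes([l]\setminus S)},\tag{5}$$
where $\widetilde m_{|S|}$ occupies the slots in $S$. The right side is the required polynomial. ∎

### A.2 Proof of Theorem 1

The rank of $m_2$ is the affine dimension of $\{a_j:h_j>0\}$. By Condition 2, $m_2$ has a positive $2\times2$ principal minor with positive probability. There are finitely many such minors. We can therefore choose $U$, with two basis vectors as columns, so that $\mathbb E\det\Sigma>0$. Then $\mathbb Eg_k>0$ for all $k$.

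Suppose that the models agree on $rn$ passages. For a pattern of size $k$ inside $[n]$, both expectations in (3) involve polynomials of degree at most $2k\le n$. They agree between the models, and the denominator is positive. Thus $\theta'>0$, and $\widetilde P'(I)=\widetilde P(I)$ for these patterns. In particular, $P'([n])>0$, and Lemma 3 applies to both models with the same $D_n$.

Put $\lambda=\theta/\theta'$. The polynomial
$$\Phi(T)=T_{\{1\}}^{\otimes n}+D_n(T)/\theta'$$
has degree at most $n$ and satisfies
$$\Phi(T')=\mu_n',\qquad \Phi(T)=\lambda\mu_n+(1-\lambda)\bar a^{\otimes n}.$$
These two random tensors have equal moments up to order $r$, which is the last assertion of the theorem.

If the models agree at every length, then all moments agree. The tensors are bounded, so (b) follows. Formula (3) now applies to every pattern and gives (a).

Conversely, assume (a) and (b), and couple the priors so that (b) is an almost sure equality. Taking marginals gives $\bar a'=\bar a$ and $\mu_l'=\lambda\mu_l+(1-\lambda)\bar a^{\otimes l}$ for $l\le n$. Centering at $\bar a$ gives $m_l'=\lambda m_l$ for $1\le l\le n$.

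By (a), a term of (2) with a group of more than $n$ positions vanishes in both models. In every other term, the powers of $\lambda$ cancel. Hence $C_S'=C_S$ for all $S$. The mean and the centered moments determine $T$, so $T'=T$ almost surely. ∎

This proof does not use the finiteness of the set of topics. It remains valid with any probability measure on $\Delta^{p-1}$ in place of $\sum_jh_j\delta_{a_j}$.

We also record that *the numbers $P(I)$ determine the segmentation law*. A set of gaps splits into maximal runs, which span disjoint intervals of positions. All these gaps are uncut exactly when each interval lies within a segment. This event is a disjoint union of pattern events, one for each way of merging consecutive intervals. Its probability is therefore known, and inclusion–exclusion gives the law of the cuts.

### A.3 Proof of Theorem 2

Let $v(h)=\lambda A^{\odot n}h+(1-\lambda)(Ah)^{\otimes n}$. Theorem 1 with $r=2$ gives
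$$\mathbb E[\mu_n'\mu_n'^\top]=\mathbb E[v(h)v(h)^\top].$$
If $f$ is orthogonal to $\operatorname{Col}(A'^{\odot n})$, the polynomial $\langle f,v(h)\rangle$ therefore vanishes on the support of the prior. It then vanishes on the whole simplex. Since $v(e_j)=a_j^{\otimes n}$, we obtain
$$\operatorname{Col}(A^{\odot n})\subseteq\operatorname{Col}(A'^{\odot n}).$$
The second space has dimension at most $q$. This proves part 1.

If $A$ is $n$-rigid, each column of $A'$ is a column of $A$, and all $q$ columns must occur. Moreover $\lambda=1$. Otherwise $(Ah)^{\otimes n}$ would lie in the column space for every $h$, contradicting rigidity. If the models agree at every length, (b) and the injectivity of $A^{\odot n}$ now identify the prior, and (a) identifies the segmentation law.

It remains to check the three cases.

(i) Take at most $q+1$ distinct probability vectors. For each one, some product of at most $q$ linear forms vanishes at all the others and not at that one. Multiply it by a power of the coordinate sum to reach degree $n$. It follows that the $n$th tensor powers of the vectors are independent.

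(ii) Let $l=\lfloor n/2\rfloor$. For each pair of topics, fix a set of words whose probabilities under them differ by at least $\delta$. Let $E_j\subseteq[p]^l$ consist of the strings whose empirical frequencies differ from those of $a_j$ by less than $\delta/2$ on all $q-1$ sets involving $j$.

The sets $E_j$ are disjoint, and Hoeffding's inequality gives $a_j^{\otimes l}(E_j)>1/2$. The matrix $(a_j^{\otimes l}(E_i))$ is thus strictly diagonally dominant. So $A^{\odot l}$ has full column rank, and by marginalization so does every higher power. If $b^{\otimes n}=\sum_jc_ja_j^{\otimes n}$, then $A^{\odot l}\operatorname{Diag}(c)(A^{\odot(n-l)})^\top$ has rank one. Exactly one $c_j$ is therefore nonzero.

(iii) The multisecant lemma states that, for $q\le\binom{p+n-1}{n}-p$, the $n$th powers of $q$ general points of $\mathbb P^{p-1}$ are independent and their span contains no other $n$th power, up to scale [5, Theorem 2.2(iii)]. ∎

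### A.4 Proof of Theorem 3

Fix $n\ge2$. By the ergodic theorem, the empirical distribution of the partition on the windows $\{t+1,\dots,t+n\}$, $1\le t\le N$, converges almost surely. Its limit $\mathsf S_n$ is the conditional law of one window given the shift-invariant $\sigma$-field, which contains $\sigma(G)$. Almost surely, a window configuration that occurs somewhere has positive limiting frequency. In the first model, $\mathsf S_n$ therefore has persistence level $n$.

Given $G$ and the partition, the words in two windows are independent unless a segment meets both. The probability of this exception tends to zero with their distance, because segments are finite. By Chebyshev's inequality, the empirical distribution of word windows converges in probability to the passage law $T(G,\mathsf S_n)$.

Couple two models with the same law of words so that their word sequences coincide. Almost surely,
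$$T(G,\mathsf S_n)=T(G',\mathsf S_n')\quad\text{for all }n.$$
Fix such an outcome, and apply Theorem 1 with the deterministic topic measures $G$ and $G'$. The scalar $\lambda=\theta/\theta'$ does not depend on $n$. Measures on the simplex are determined by their moments, so
$$G'=\lambda G+(1-\lambda)\delta_{\bar a}.$$
Both measures have mean $\bar a$, and neither has an atom there. Hence $\lambda=1$ and $G'=G$. By (a), $\mathsf S_n'=\mathsf S_n$ for all $n$. The conditional law of a window given $G$ is $\mathbb E[\mathsf S_n\mid G]$, so the joint laws agree. ∎

## B Simulation of Single-Topic Queries

### B.1 Proof of Lemma 4

Condition 3 is inherited by the marginal law of any set of gaps. Removing one cut from a configuration therefore multiplies its probability by at least $\rho$. For a partition $\pi$ of $[i]$ as in (4), this gives
$$P([i])\ge\rho^{i-1},\qquad P([i])\ge\rho^{|\pi|-1}P(\pi).$$
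Since $\rho\le\theta\le1$, the coefficients in (4) satisfy
$$\frac1{\widetilde P([i])}\le\rho^{-i},\qquad \frac{\widetilde P(\pi)}{\widetilde P([i])}\le\rho^{-2(|\pi|-1)}.\tag{6}$$

**Size of the expansion:** Unroll (4) for $\widetilde m_l$, where $l\le K$. The terms are indexed by plane trees in which each internal vertex has at least two children. The leaves carry integers $i\ge2$ that sum to $l$. Such a tree has fewer than $l$ vertices, so there are at most $4^l\cdot2^l$ labeled trees.

Up to sign, the term of a tree is the tensor product of the $C_{[i]}$ at its leaves, times one coefficient from (6) for each vertex. The sum of $|\pi|-1$ over internal vertices is the number of leaves minus one, which is less than $l/2$. The product of the bounds in (6) is therefore at most $\rho^{-2l}$.

Substitute (1), and then use (5). This writes $\mu_l$ as a sum of $2^{O(K)}$ tensor products of marginals of $T$, with coefficients of absolute value at most $\rho^{-2K-1}$. Each product is the conditional law of $l$ specified words from at most $l$ passages. Its expected pairing with $f$ is estimated by averaging $f$ on those words.

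**Estimating the coefficients:** On strings of words, $|\Lambda_k|\le2$. By (1), both expectations in (3) have unbiased estimators bounded by $2^{K+1}$. Since $0\le\det\Sigma\le1$, Jensen's inequality gives $\mathbb Eg_k\ge\mathbb E(\det\Sigma)^k\ge\nu^k$. The denominator in (3) is thus at least $(\rho\nu)^K$.

There are at most $2^K$ patterns inside $[K]$, and $\widetilde P([i])\ge\rho^K$. By Hoeffding's inequality, all coefficients in (6) can be estimated to additive error $\eta\le1/K$ from $(2/(\rho\nu))^{O(K)}\eta^{-2}\log(2/\beta)$ documents.

Each bound in (6) is at least one. The coefficient of a tree therefore changes by at most
$$\bigl((1+\eta)^K-1\bigr)\rho^{-2K}\le2K\eta\rho^{-2K}.$$
Take $\eta=\tau(\rho/2)^{C_1K}$ for a large constant $C_1$, and estimate each average of $f$ to the same accuracy. The total error is then at most $\tau/2$.

Finally, $\theta$ enters only through the division in (5), and $\|\mu_l-\bar a^{\otimes l}\|_1\le2$. A relative error of $\tau/16$ in $\theta$ leaves the total error below $\tau$. ∎

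### B.2 Proof of Lemma 5

Condition on the document's parameters, and let $Y$ be the transition matrix of its topics. In this proof, $I$ is the identity and matrix norms are maximum absolute row sums. For any vector $v$,
$$((I-Y)v)_j=(1-\rho_j)(v_j-\langle h,v\rangle).$$
These entries lie in an interval that contains zero and has length $(1-\rho)(\max v-\min v)$. Iterating gives $\|(I-Y)^d\|\le2(1-\rho)^d$. We therefore have the Neumann expansion
$$I=\sum_{d\ge0}Y(I-Y)^d.\tag{7}$$

For a query $f$ of order $l\le K$, define the multilinear form
$$\Xi(X_1,\dots,X_{l-1})=\sum_{j_1,\dots,j_l}h_{j_1}\prod_{i<l}X_i(j_i,j_{i+1})\,\langle f,a_{j_1}\otimes\cdots\otimes a_{j_l}\rangle.$$
It satisfies $|\Xi|\le\prod_i\|X_i\|$ and $\Xi(I,\dots,I)=\langle f,\mu_l\rangle$. For positive integers $s_i$, the value $\Xi(Y^{s_1},\dots,Y^{s_{l-1}})$ is the conditional mean of $f(x_1,x_{1+s_1},x_{1+s_1+s_2},\dots)$.

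Insert (7) in each argument, and keep the terms with $\sum_id_i\le D$. With $z=(1-\rho/2)^{-1}$, the omitted terms sum in absolute value to at most
$$z^{-D}\Bigl(\frac{2}{1-z(1-\rho)}\Bigr)^{l-1}\le(1-\rho/2)^D(4/\rho)^K\le\tau/2.$$
Expand the retained terms in powers of $Y$. They involve only the first $K+D$ words. Their coefficients do not depend on the document, and have total absolute value at most $2^D\binom{D+K}{K}\le2^{2D+K}$. Averaging over documents and applying Hoeffding's inequality completes the proof. ∎

## C Proof of the Auxiliary Learning Result (Theorem 6)

Call topic $j$ *heavy* if $w_j\ge w:=\epsilon/(8q)$. For a strictly positive probability vector $Q$, let
$$R(a\|Q)=\sum_i a(i)^3/Q(i)^2.$$
An *$s$-cover* is a list of such vectors in which every heavy topic has some $Q$ with $R(a_j\|Q)\le e^s$.

**Lemma 6 (Improving a cover).** *Let $(\epsilon/8)^2\le s\le2\log p$ and $k=\lceil8s^{-1}\log(72q)\rceil$. Given an $s$-cover of size $N$, one can compute an $(s/2)$-cover of size $O(kq^3\log(2q/\beta))$ with probability at least $1-\beta$. The queries have order at most $2k$. The running time and inverse tolerance are polynomial in $p,q,N,1/\epsilon,1/\beta$.*

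The output size does not depend on $N$, so the lemma can be iterated at polynomial cost.

*Proof of Theorem 6.* The uniform distribution alone is a $(2\log p)$-cover. Apply Lemma 6 until $s\le(\epsilon/8)^2$, allowing failure probability $1/(100i^2)$ in the $i$th round from the end. The final list has size $N=\operatorname{poly}(q/\epsilon)$. Jensen's inequality gives $2\,\mathrm{KL}(a\|Q)\le\log R(a\|Q)$. By Pinsker's inequality, every heavy topic is within $\epsilon/16$ of the list.

Given $l$ independent words $x$ from a distribution $a$, the minimum distance estimate [21, Chapter 6] selects a list element $\kappa(x)$ with
$$\mathbb E\,\mathrm{TV}(\kappa(x),a)\le3\min_Q\mathrm{TV}(Q,a)+O\bigl(\sqrt{\log(2N)/l}\bigr).$$
It runs in polynomial time. For $l=K$, this bound is at most $\epsilon/4$ for every heavy topic. The other topics have total weight at most $\epsilon/8$. So the law of $\kappa(x)$ under $\mathbb E\mu_K$ is within $3\epsilon/8$ of $\bar G$ in $d_W$.

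Query its $N$ probabilities with tolerance $\epsilon/(4N)$, and output the nearest probability vector in $\ell_1$. This adds at most $\epsilon/4$ to the error. ∎

*Proof of Lemma 6.* Put
$$H=e^{ks/3}\le(72q)^{8/3}p^{2/3},\qquad \eta=\tfrac18(72kpq)^{-2}.$$
Write $\mathbb E_j$ for expectation over independent words from $a_j$. Each sampling step below uses enough samples that the total failure probability is at most $\beta$.

**Step 0: finding a subspace.** Let $f:[p]^t\to\mathbb R^d$ satisfy $\|f\|_2\le B$, and put $v_j=\mathbb E_jf$. Queries of order $2t$ give a symmetric estimate of $\sum_jw_jv_jv_j^\top$ with operator norm error at most $\xi=dB^2\tau$.

Let $V$ be the span of the top $\min(q,d)$ eigenvectors of the estimate. The true matrix has rank at most $q$, so the remaining eigenvalues of the estimate are at most $\xi$. For unit $u\perp V$, it follows that $w_j\langle u,v_j\rangle^2\le2\xi$. Hence
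$$\operatorname{dist}(v_j,V)\le\sqrt{2dB^2\tau/w}\qquad\text{for every heavy }j.\tag{8}$$

**Step 1: approximating tensor powers.** Fix $Q$ in the cover. We construct $\phi_t:[p]^t\to\mathbb R^{d_t}$, with $d_t\le q$, whose coordinates are orthonormal in $L^2(Q^{\otimes t})$. Start with $\phi_0=1$. Given $\phi_t$, put
$$g(x,i)=\phi_t(x)\otimes e_i/\sqrt{Q(i)}.$$
This function has at most $pq$ coordinates, and they are orthonormal. Apply Step 0 to $f=g\mathbf 1\{\|g\|_2\le B\}$. Let $\phi_{t+1}$ consist of the inner products of $g$ with an orthonormal basis of the resulting space $V$. The recursion evaluates $\phi_t$ at any string in polynomial time.

Suppose that $j$ is heavy and $R(a_j\|Q)\le e^s$, and put $r=a_j/Q$. Then $\|r^{\otimes t}\|_{L^3(Q^{\otimes t})}\le H$ for $t\le k$. Hölder's and Markov's inequalities give
$$\|\mathbb E_jg-\mathbb E_jf\|_2\le H\sqrt{pq}\,(pq/B^2)^{1/6}.\tag{9}$$
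Let $\delta_t$ be the $L^2$ distance from $r^{\otimes t}$ to the span of the coordinates of $\phi_t$. The projection of $r^{\otimes(t+1)}$ onto the coordinates of $g$ has coefficient vector $\mathbb E_jg$. Its error is $\|r\|_{L^2(Q)}\delta_t$. Thus
$$\delta_{t+1}\le e^{s/3}\delta_t+\operatorname{dist}(\mathbb E_jg,V),\qquad \delta_0=0.$$
So $\delta_k$ is at most $kH$ times the sum of the bounds in (8) and (9). For any inverse polynomial $\eta_1$, choosing first $B$ and then $\tau$ gives $\delta_k\le\eta_1$ at polynomial cost. Call the final map $\phi^Q$.

**Step 2: merging the spaces.** Define
$$M=\frac1N\sum_QQ^{\otimes k},\qquad \psi=\Bigl(\frac{Q^{\otimes k}}M\,\phi^Q\Bigr)_Q,\qquad \ell_j=\frac{a_j^{\otimes k}}M.$$
We can sample from $M$ and from its conditional laws given a prefix. The map $\psi$ has at most $Nq$ coordinates, and $\mathbb E_M\|\psi\|_2^2\le\Psi^2$ with $\Psi=N\sqrt q$. By Step 1, every heavy $j$ has a vector $c_j$ such that
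$$\|c_j\|_2\le H,\qquad \mathbb E_M|\ell_j-\langle c_j,\psi\rangle|\le\eta_1.$$
Also $\mathbb E_M\ell_j^2\le NH^2$.

Let $f=\psi/\|\psi\|_2$, with $f=0$ where $\psi=0$. The matrix $\Gamma=\mathbb E_M[f\psi^\top]$ is positive semidefinite, and $\|\mathbb E_jf-\Gamma c_j\|_2\le\eta_1$. Step 0 gives a space $V_0$ of dimension at most $q$ within $\eta_1$ of $\mathbb E_jf$ for all heavy $j$. Sampling from $M$ gives a positive semidefinite $\widehat\Gamma$ with $\|\widehat\Gamma-\Gamma\|\le\alpha:=\eta_1/H$.

Put $\Gamma_\alpha=\widehat\Gamma+\alpha\,\mathrm{Id}$ and $V=\Gamma_\alpha^{-1}V_0$. For each heavy $j$, there is a vector $e$ with $\|e\|_2\le3\eta_1$ and $\widehat\Gamma c_j+e\in V_0$. Thus $V$ contains
$$c_j'=c_j+u,\qquad u=\Gamma_\alpha^{-1}(e-\alpha c_j).$$
Since $\|e-\alpha c_j\|_2\le4\eta_1$, we have $\|u\|_2\le4H$ and $u^\top\Gamma u\le u^\top\Gamma_\alpha u\le16H\eta_1$. By Cauchy–Schwarz,
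$$\mathbb E_M|\langle u,\psi\rangle|\le\sqrt{\mathbb E_M\|\psi\|_2\cdot u^\top\Gamma u}\le4\sqrt{\Psi H\eta_1}.$$
Choose $\eta_1$ so that $\eta_1+4\sqrt{\Psi H\eta_1}\le\eta/2$. Then
$$\|c_j'\|_2\le5H,\qquad \mathbb E_M|\ell_j-\langle c_j',\psi\rangle|\le\eta/2.\tag{10}$$

**Step 3: a distribution dominating all heavy topics.** Let $\zeta=1/(5H\sqrt{Nq})$, and let $\widehat{\mathbb E}$ denote the average over $N_1$ samples from $M$. Symmetrization and contraction bound the expectation of
$$\sup_{\|c\|_2\le1}\Bigl|\widehat{\mathbb E}|\langle c,\psi\rangle|-\mathbb E_M|\langle c,\psi\rangle|\Bigr|$$
by $4\Psi/\sqrt{N_1}$. With polynomially many samples, we may assume that this supremum is at most $\zeta$. The polyhedral norm
$$\|c\|_*=\widehat{\mathbb E}|\langle c,\psi\rangle|+\zeta\|c\|_1$$
then satisfies $\mathbb E_M|\langle c,\psi\rangle|\le\|c\|_*$ for all $c$. By (10), $\|c_j'\|_*\le4$.

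We use the approximate barycentric spanners of Awerbuch and Kleinberg [20]. For a compact set spanning a $d$-dimensional space, polynomially many linear optimizations find $d$ of its points that express every point of the set with coefficients in $[-2,2]$. Apply this to the unit ball of $\|\cdot\|_*$ in $V$, obtaining $b_1,\dots,b_d$ with $d\le q$. The function
$$\varphi_0=8\sum_i|\langle b_i,\psi\rangle|$$
satisfies $\mathbb E_M\varphi_0\le8q$, and $\varphi_0\ge|\langle c_j',\psi\rangle|$ for every heavy $j$.

Put $B_1=2NH^2/\eta$ and $\varphi=1+\min(\varphi_0,B_1)$. By (10),
$$\mathbb E_M(\ell_j-\varphi)_+\le\eta/2+\mathbb E_M\ell_j^2/B_1\le\eta.$$
The distribution $F=M\varphi/\mathbb E_M\varphi$ therefore satisfies
$$F(E)\ge\frac{a_j^{\otimes k}(E)-\eta}{9q}\qquad\text{for all heavy }j\text{ and all }E\subseteq[p]^k.\tag{11}$$
Because $1\le\varphi\le1+B_1$, rejection sampling from $F$ is efficient. The probability of a prefix $x$ under $F$ is proportional to $M(x)\mathbb E_M[\varphi\mid x]$. So the next-word probabilities of $F$ can be estimated to any inverse polynomial relative error.

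**Step 4: extracting the new cover.** For a prefix $x$ of length less than $k$, put
$$Q_x(i)=\Bigl(1-\frac1{2k}\Bigr)F(i\mid x)+\frac1{2kp}.$$
Fix a heavy topic $a$. Call $x$ *good* if $R(a\|Q_x)\le e^{s/4}$. Draw a string from $a^{\otimes k}$, and define
$$Z_t=\prod_{i\le t}\frac{a(x_i)}{Q_{x_{<i}}(x_i)}.$$
Then
$$Z_{t+1}\le2kp\,Z_t,\qquad Z_t\le\frac{2a^{\otimes t}(x_{\le t})}{F(x_{\le t})},\qquad \mathbb E[Z_{t+1}^2\mid x_{\le t}]=Z_t^2\,R(a\|Q_{x_{\le t}}).$$

Let $E_1$ be the event that some $Z_t$ exceeds $36q$, and let $E_2$ be the event that some prefix is good. Splitting $E_1$ according to the first such $t$ gives $F(E_1)\le a^{\otimes k}(E_1)/(18q)$. By (11), $a^{\otimes k}(E_1)\le2\eta$.

Stop at the first $t$ for which $Z_t>36q$, the prefix is good, or $t=k$. The stopped process $e^{-st/4}Z_t^2$ is a submartingale starting at one. Hence
$$1\le(72kpq)^2\cdot2\eta+(36q)^2a^{\otimes k}(E_2)+(36q)^2e^{-sk/4}.$$
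The first and last terms are each at most $1/4$. Thus $a^{\otimes k}(E_2)\ge2/(72q)^2$, and (11) gives $F(E_2)\ge1/(9q(72q)^2)$.

Draw $O(q^3\log(2q/\beta))$ strings from $F$. With the required probability, every heavy topic has a good prefix among them. For each prefix $x$ of length less than $k$, use the estimates from Step 3 to compute a probability vector $\widehat Q_x\ge e^{-s/8}Q_x$. If $x$ is good for $a$, then $R(a\|\widehat Q_x)\le e^{s/2}$. These vectors form the required cover. ∎

## References

[1] A. Anandkumar, D. Hsu, M. Janzamin and S. Kakade. When are overcomplete topic models identifiable? Uniqueness of tensor Tucker decompositions with structured sparsity. arXiv:1308.2853.

[2] S. Arora, R. Ge and A. Moitra. Learning topic models: going beyond SVD. FOCS, 2012.

[3] Y. Chen, S. He, Y. Yang and F. Liang. Learning topic models: identifiability and finite-sample analysis. arXiv:2110.04232.

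[4] N. Johnston, B. Lovitz and A. Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. arXiv:2212.03851.

[5] F. Gesmundo, L. Kayser and S. Telen. Hilbert functions of chopped ideals. arXiv:2307.02560.

[6] A. Gruber, M. Rosen-Zvi and Y. Weiss. Hidden topic Markov models. AISTATS, 2007.

[7] D. Barry and J. A. Hartigan. Product partition models for change point problems. *Annals of Statistics*, 1992.

[8] E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

[9] G. Alexandrovich, H. Holzmann and A. Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika*, 2016.

[10] V. Sharan, S. Kakade, P. Liang and G. Valiant. Learning overcomplete HMMs. arXiv:1711.02309.

[11] J. Steif and J. Tykesson. Generalized divide and color models. *ALEA*, 2019.

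[12] R. Speicher and R. Woroudi. Boolean convolution. *Fields Institute Communications* 12, 1997.

[13] J. Li, Y. Rabani, L. Schulman and C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. arXiv:1504.02526.

[14] Z. Fan and J. Li. Efficient algorithms for sparse moment problems without separation. arXiv:2207.13008.

[15] A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.

[16] I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

[17] K. Gatmiry, J. Kelner and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

[18] Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.

[19] Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

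[20] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

[21] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
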